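# ALPHA-THEOREMS WITHOUT A CONDITION NUMBER FOR ANALYTIC SYSTEMS WITH CONSTANT RANK DERIVATIVES.

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For analytic systems with constant rank derivatives, Dedieu and Kim proved that Newton's sequence converges to a least-square solution, with steps bounded by a geometric sequence of ratio 1/2, when $\alpha_1K\le 1/48$. Here $K$ is the condition number of the derivative at the starting point. We obtain the same conclusion from $\alpha_1\le 1/9$ alone, and show that $1/9$ cannot be replaced by $0.132$. We also prove a convergence criterion in two invariants of the starting point which is optimal in these invariants and contains the classical bound $\alpha\le3-2\sqrt2$. Finally, for Newton's method with truncated singular value decomposition, we replace the rank hypothesis by a singular value gap at the starting point.

Subject Classification: 65H10.
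Key words: Newton's Method, Alpha-Theory, Constant Rank, Least-Square Solution.

## 1. Introduction.

Let $\mathbf E$ and $\mathbf F$ be Euclidean spaces, $n=\operatorname{Dim}\mathbf E$, and let $f:U\subset\mathbf E\to\mathbf F$ be analytic on an open set. Following Gauss and Ben-Israel [2], Newton's method for $f(x)=0$ is defined with the Moore-Penrose inverse:
$$x_{k+1}=N_f(x_k),\qquad N_f(x)=x-Df(x)^\dagger f(x).$$
The fixed points of $N_f$ are the stationary points of $\|f\|^2$. They are called least-square solutions, and $V_{ls}$ denotes the set they form. Except in Theorem 7, we assume that
$$\operatorname{Rank}Df(x)\le r=\operatorname{Rank}Df(x_0)\quad\text{for all }x\in U,\qquad r\ge1.\tag{H}$$

Alpha-theory, which goes back to Kim [8] and Smale [11], certifies convergence from the derivatives of $f$ at $x_0$. Put $A=Df(x_0)$. The invariants of Shub and Smale [10] are
$$\beta(f,x_0)=\|A^\dagger f(x_0)\|,\qquad \gamma(f,x_0)=\sup_{k\ge2}\Big\|A^\dagger\frac{D^kf(x_0)}{k!}\Big\|^{\frac1{k-1}},$$
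and those of Dedieu and Shub [4] are
$$\beta_1=\|A^\dagger\|\,\|f(x_0)\|,\qquad \gamma_1=\sup_{k\ge2}\Big(\|A^\dagger\|\,\Big\|\frac{D^kf(x_0)}{k!}\Big\|\Big)^{\frac1{k-1}},\qquad\alpha_1=\beta_1\gamma_1 .$$
We write $K=\|A\|\,\|A^\dagger\|$ and $t_*=1-\sqrt2/2$. Whenever a theorem involves a number $\gamma$, $\gamma_1$ or $\hat\gamma$, we assume that $U$ contains the closed ball about $x_0$ whose radius is $t_*$ divided by that number.

For surjective derivatives the best constant is known. It is due to Wang and Han [12] in the invertible case; for the general case see [5].

**Theorem 1.** *(Wang-Han) If $A$ is surjective and $\beta(f,x_0)\gamma(f,x_0)\le3-2\sqrt2$, then Newton's sequence converges to a zero of $f$.*

For arbitrary rank, the main result of [3] is the following.

**Theorem 2.** *(Dedieu-Kim) Assume (H) and $\alpha_1K\le1/48$. Then*
$$\|x_{k+1}-x_k\|\le2^{-k}\|x_1-x_0\|\quad\text{for all }k\ge0,\tag{1}$$
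*and the sequence converges to some $\xi\in V_{ls}$ with $\|\xi-x_0\|\le2\|x_1-x_0\|$.*

Later work has followed two lines. Xu and Li [14], [15] extended the theory to Lipschitz conditions with $L$-average and refined Theorem 2. We have not checked their exact constants, but to our knowledge these refinements still involve $K$.

The second line starts from Häussler [6], and includes Hu-Shen-Li [7], Li-Hu-Wang [9], Argyros-Hilout [1] and Gonçalves-Oliveira [5]. It uses the hypothesis
$$\|Df(y)^\dagger(I-Df(x)Df(x)^\dagger)f(x)\|\le\lambda\|x-y\|,\qquad\lambda<1,\tag{2}$$
for all pairs of points of a domain. This is an additional assumption, and it is not a condition at one point. We know of no earlier theorem which, under (H) alone, gives convergence from a universal bound on $\alpha_1$. Our first result is such a theorem.

**Theorem 3.** *Assume (H) and $\alpha_1\le 1/9$. Then:*

1. *Newton's sequence is well defined and, for $k\ge1$,*
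$$\|x_{k+1}-x_k\|\le\tfrac92\alpha_1\|x_k-x_{k-1}\|.$$
*In particular (1) holds.*
2. *It converges to some $\xi\in V_{ls}$ with $\|\xi-x_0\|\le\|x_1-x_0\|/(1-\frac92\alpha_1)\le2\|x_1-x_0\|$.*
3. *The point $\xi$ is a local minimum of $\|f\|^2$. Near $\xi$, the set $V_{ls}$ coincides with $f^{-1}(f(\xi))$ and is a submanifold of dimension $n-r$.*

The admissible range of $\alpha_1$ is thus multiplied by $16K/3$. The third assertion settles, at the limit point, the question raised in [3] about the smoothness of $V_{ls}$. The constant cannot be raised much, even if $K$ is kept in the hypothesis.

**Theorem 4.** *There are a rational map from an open subset of $\mathbf R^2$ to $\mathbf R^3$ and a point $x_0$ satisfying (H) and $\alpha_1K<0.132$, for which (1) fails.*

So the best constant for the conclusion (1) lies between $1/9=0.111\ldots$ and $0.132$. We do not determine it exactly.

An exact answer is possible if the part of $f$ normal to $\operatorname{Im}A$ is measured separately. Let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}A)^\perp$. Choose $\gamma>0$ with $\gamma\ge\gamma(f,x_0)$ such that
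$$\nu=\sup_{k\ge2}\ \gamma^{1-k}\|A^\dagger\|\,\Big\|\Pi\frac{D^kf(x_0)}{k!}\Big\|$$
is finite. For example, any positive $\gamma\ge\gamma_1$ will do, and gives $\nu\le1$. Put
$$\alpha=\gamma\,\beta(f,x_0),\qquad\rho=\gamma\|A^\dagger\|\,\|\Pi f(x_0)\|,\qquad\kappa=\nu(\rho+2\nu\alpha).$$
The number $\kappa$ is essentially a curvature times a residual. For $0\le t<t_*$ let
$$g(t)=\frac{t^2}{1-t},\qquad \ell(t)=1-g'(t),\qquad\mu(t)=\frac1{\ell(t)}-1=\frac{2t-t^2}{1-4t+2t^2},$$
$$h(t)=\alpha-t+g(t)+\kappa\mu(t),\qquad a(\kappa)=\sup_{0\le t<t_*}\big(t-g(t)-\kappa\mu(t)\big).$$
The function $a$ decreases from $a(0)=3-2\sqrt2$ to $a(1/2)=0$, and vanishes afterwards.

**Theorem 5.** *Assume (H) and $\alpha\le a(\kappa)$. Let $\tau\le t_*$ be the least nonnegative zero of $h$, and define $t_0=0$, $t_{k+1}=t_k+h(t_k)/\ell(t_k)$. Then $t_k\to\tau$, Newton's sequence converges to some $\xi\in V_{ls}$, and*
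$$\gamma\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad\gamma\|\xi-x_k\|\le\tau-t_k .$$
*If $\alpha<a(\kappa)$, the convergence of $t_k$ is at least linear, and it is quadratic if moreover $\kappa=0$.*

**Theorem 6.** *Let $\bar\kappa\ge0$ and $\bar\alpha>a(\bar\kappa)$. There is a rational map of one real variable, satisfying (H) at $x_0=0$ with $\gamma=\gamma(f,0)=1$, $\kappa=\bar\kappa$ and $\alpha<\bar\alpha$, whose Newton sequence reaches a pole of $f$ in finitely many steps.*

Hence the function $a$ is optimal at every value of $\kappa$. We do not claim that the coefficient 2 in the definition of $\kappa$ is optimal. When $A$ is surjective we have $\nu=0$, and Theorem 5 gives back Theorem 1. The majorizing scheme is modelled on [9] and [5], where (2) contributes a term $\lambda t$. Our term $\kappa\mu(t)$ is computed from data at $x_0$.

Our last result dispenses with (H). Let $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ be the singular values of an operator $B$, continued by zeros, and let $B_r$ be its singular value decomposition truncated to rank $r$. Zeng [16] proved local convergence theorems for the iteration
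$$x_{k+1}=x_k-\big(Df(x_k)_r\big)^\dagger f(x_k).\tag{3}$$
Here is a criterion at one point for it.

**Theorem 7.** *Let $f$ be analytic, with no assumption on its rank, and let $\Gamma=\sigma_r(A)-\sigma_{r+1}(A)>0$. Define $\hat\gamma$ and $\hat\alpha$ like $\gamma_1$ and $\alpha_1$, with $1/\Gamma$ in place of $\|A^\dagger\|$. If $\hat\alpha\le1/20$, then the sequence (3) is well defined, satisfies (1), and converges to a point $\xi$ with $(Df(\xi)_r)^\dagger f(\xi)=0$.*

Three examples illustrate these statements.

- Adjoin to a system a new unknown $w$, started at $0$, and the equation $\Lambda w=0$. For large $\Lambda$ this changes neither the iterates nor $\alpha_1$, while $K\to\infty$. Theorem 2 is eventually lost, and Theorem 3 is unaffected.
- Adjoin a constant equation to a system with surjective derivative. Now $\alpha_1$ can be arbitrarily large, but $\kappa=0$ and Theorem 5 is unaffected.
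- Consider the distance geometry equations $\|p_i-p_j\|^2=d_{ij}^2$ for $N\ge3$ points of $\mathbf R^3$, with possibly inconsistent data. They are quadratic, and their rank never exceeds $3N-6$. At a configuration of rank $3N-6$, Theorem 3 applies as soon as $\|A^\dagger\|^2\|D^2f\|\,\|f(x_0)\|\le2/9$.

## 2. Proofs.

For $c>0$, replacing $f$ by $x\mapsto c\|A^\dagger\|f(x_0+x/c)$ only translates and rescales Newton's sequence. After this *normalization with parameter $c$* we have $x_0=0$ and $\|A^\dagger\|=1$.

The functions $g$ and $\mu$ have power series with nonnegative coefficients, and
$$g''\ge2,\qquad\mu'(t)=\frac{g''(t)}{\ell(t)^2}=\frac{2(1-t)}{\psi(t)^2},\qquad\psi(t)=1-4t+2t^2 .$$
Given $t,s\ge0$ with $t_+=t+s<t_*$, we write $\ell=\ell(t)$, $\ell_+=\ell(t_+)$, and likewise for other functions. We put
$$\delta=\ell-\ell_+,\qquad e=g(t_+)-g(t)-sg'(t),\qquad\Delta=\mu_+-\mu=\frac{\delta}{\ell\ell_+}.$$
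Since $g''\ge2$ and $g'$ is convex, $s^2\le e\le s\delta/2$. The first lemma is the usual majorant estimate.

**Lemma 1.** *Let $\varphi$ be analytic on the ball $\|x\|<t_*$, with $\|D^k\varphi(0)\|/k!\le\theta$ for all $k\ge2$. If $\|x\|\le t$ and $\|y-x\|\le s$, then $\|D^2\varphi(x)\|\le\theta g''(t)$ and*
$$\|D\varphi(y)-D\varphi(x)\|\le\theta\delta,\qquad\|\varphi(y)-\varphi(x)-D\varphi(x)(y-x)\|\le\theta e .$$

**Proof.** The Taylor series at $0$ gives the first bound. Integrating it along $[x,y]$ gives the other two. □

The next lemma bounds a pseudo-inverse on the orthogonal complement of a nearby image. The norm of the operator does not enter.

**Lemma 2.** *Let $B$ and $B'$ have rank $r$, with $\sigma_r(B)\ge\ell$ and $\|B'-B\|\le\delta<\ell$. For $y\perp\operatorname{Im}B$,*
$$\|B'^\dagger y\|\le\frac{\delta}{\ell^2-\delta^2}\,\|y\| .$$

**Proof.** Let $v$ be a unit vector and $w=(B'^\dagger)^*v$. Write $w=w_1+w_2$ with $w_1\in\operatorname{Im}B$ and $w_2\perp\operatorname{Im}B$. Since $\langle B'^\dagger y,v\rangle=\langle y,w_2\rangle$, it suffices to bound $\|w_2\|$. We may assume $w\neq0$.

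We have $w\in\operatorname{Im}B'$ and $\|B'^*w\|\le1$. The map $B'$ is injective on the $r$-dimensional space $(\operatorname{Ker}B)^\perp$, so $w=B'u$ for some $u$ in this space. With $\lambda=\|Bu\|/\ell$ we get
$$\|w\|^2=\langle B'^*w,u\rangle\le\|u\|\le\lambda,\qquad(\|w_1\|-\ell\lambda)^2+\|w_2\|^2\le\|w-Bu\|^2\le\delta^2\lambda^2 .$$
Thus the complex number $z=(\|w_1\|+i\|w_2\|)/\lambda$ satisfies $\lambda|z|^2\le1$ and $|z-\ell|\le\delta$. Hence $\|w_2\|=\lambda\operatorname{Im}z\le|\operatorname{Im}(1/z)|$. The map $z\mapsto1/z$ sends the disc $|z-\ell|\le\delta$ onto a disc with real center and radius $\delta/(\ell^2-\delta^2)$. □

We now estimate one Newton step. As in [5], we split $f(N_f(x))$ into the normal residual at $x$ and a Taylor remainder.

**Lemma 3.** *Assume (H), $x_0=0$, $\|A^\dagger\|=1$ and $\|D^kf(0)\|/k!\le\theta\le1$ for $k\ge2$. Let $\|x\|\le t$, $x_+=N_f(x)$, $s=\|x_+-x\|$ and $t+s<t_*$. Let $\rho$ be the distance from $f(x)$ to $\operatorname{Im}Df(x)$, and define $s_+,\rho_+$ in the same way at $x_+$. Then, for any $\lambda\ge0$,*
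$$s_+\le\theta\Big(\frac{\rho\delta}{\ell^2-\delta^2}+\frac e{\ell_+}\Big),\qquad\rho_++\lambda s_+\le\rho+\frac{\lambda\rho\delta}{\ell^2-\delta^2}+e\sqrt{1+\frac{\lambda^2}{\ell_+^2}}.\tag{4}$$
*Moreover, with $Z=2(\rho+0.56s)\Delta$,*
$$2s_+\le\theta Z,\qquad\rho_++2s_+\le\rho+Z.\tag{5}$$

**Proof.** By Lemma 1 and Weyl's inequality, $\sigma_r(Df(x))\ge\ell$ and $\sigma_r(Df(x_+))\ge\ell_+$. By (H), both derivatives have rank $r$. We have $f(x_+)=y+R$, where $y\perp\operatorname{Im}Df(x)$, $\|y\|=\rho$ and $\|R\|\le\theta e$. Split $R=R_1+R_2$ along $\operatorname{Im}Df(x_+)$ and its orthogonal complement. Lemma 2, applied with $\theta\delta$, gives
$$s_+\le\frac{\theta\rho\delta}{\ell^2-\delta^2}+\frac{\|R_1\|}{\ell_+},\qquad\rho_+\le\rho+\|R_2\|.$$
The Cauchy-Schwarz inequality yields (4). For (5), take $\lambda=2$ and use
$$\frac\delta{\ell^2-\delta^2}\le\Delta,\qquad\frac{2e}{\ell_+}\le e\sqrt{1+\frac4{\ell_+^2}}\le\frac{\sqrt5\,s\delta}{2\ell_+}\le1.12\,s\Delta .\qquad\square$$

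Put $C=0.2055$. We shall show that, after one step, the iteration enters the region
$$s\le0.028,\qquad t+\rho+2s-6s^2\le C,\tag{6}$$
and never leaves it. Here $t$ is the length of the path already travelled.

**Lemma 4.** *For $0\le u\le C$ and $0\le\eta\le0.0375$ we have $2(C-\eta-u)\mu'(u)\le1-8\eta$.*

**Proof.** The inequality is affine in $\eta$, so we check the two endpoints. For $\eta=0$ it reads
$$\psi(u)^2-4(C-u)(1-u)=0.178-3.178u+16u^2-16u^3+4u^4\ge0 .$$
This polynomial is convex on $[0,C]$. At $u=0.12$ its value is $0.00022144$ and its derivative is $-0.001552$. The tangent there is positive on $[0,C]$, and so is the polynomial.

For $\eta=0.0375$ we may assume $u\le0.168$, since otherwise the left side is negative. Then
$$0.7\psi(u)^2-4(0.168-u)(1-u)=0.028-0.928u+10u^2-11.2u^3+2.8u^4\ge0.028-0.928u+8.1u^2,$$
and the last quadratic has negative discriminant. □

**Lemma 5.** *In the setting of Lemma 3, if $(t,\rho,s)$ satisfies (6), then so does $(t+s,\rho_+,s_+)$, and $s_+\le\theta s/2$.*

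**Proof.** Note that (6) implies $t+s\le C<t_*$. For $u\in[t,t+s]$ let $\eta(u)=1.44s-6s^2-(u-t)$. Since $s\le0.028$, we have $0\le\eta(u)\le0.0375$. By (6), $\rho+0.56s\le C-\eta(u)-u$. Lemma 4 gives
$$Z=\int_t^{t+s}2(\rho+0.56s)\mu'(u)\,du\le\int_t^{t+s}(1-8\eta(u))\,du=s-(7.52-48s)s^2\le s-6s^2 .$$
By (5), $s_+\le\theta s/2$ and $(t+s)+\rho_++2s_+\le t+\rho+2s-6s^2\le C$. □

**Lemma 6.** *In the setting of Lemma 3, take $x=0$ and $t=0$, and suppose $\|f(0)\|\le1/9$. Then $s_+\le\theta s/3$, and $(s,\rho_+,s_+)$ satisfies (6).*

**Proof.** Here $\ell=1$, $\delta=g'(s)$, $e=g(s)$ and $s^2+\rho^2\le1/81$. The case $s=0$ is clear. The functions
$$\frac{g'(s)}{s(1-g'(s)^2)}\qquad\text{and}\qquad\frac{1}{(1-s)\ell(s)}$$
are increasing. At $s=1/9$ they equal $9792/3807<2.573$ and $72/47<1.532$. So (4) gives
$$s_+\le\theta(2.573\,s\rho+1.532\,s^2).$$
As $2.573^2+1.532^2<9$, we get $s_+\le\theta s/3$. The largest eigenvalue of this quadratic form is less than $(1.532+3)/2$, so also $s_+\le2.266/81<0.028$.

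Since $2s_+-6s_+^2\le1.7s_++0.00375$, it remains to prove that $Q=s+\rho_++1.7s_+\le0.20175$. By (4),
$$Q\le s+(1+Xs)\rho+Ys^2,\qquad X=\frac{1.7\,g'(s)}{s(1-g'(s)^2)},\qquad Y=\frac{\sqrt{1+2.89/\ell(s)^2}}{1-s},$$
and $X,Y$ increase with $s$. We also have $\rho+ms\le\sqrt{1+m^2}/9$ for every $m\ge0$.

If $s\le0.096$, then $X\le4.17$, $Y\le2.67$ and $\rho\le0.1805-1.28s$. Hence
$$Q\le0.1805+0.473s-2.66s^2\le0.1805+\frac{0.473^2}{4\cdot2.66}<0.2016 .$$
If $0.096\le s\le1/9$, then $X\le4.373$, $Y\le2.837$ and $\rho\le0.2192-1.7s$. Hence
$$Q\le0.2192+0.2586s-4.597s^2 .$$
The right side decreases on this interval and is less than $0.2017$ at $s=0.096$. □

**Proof of Theorem 3.** Suppose $f(x_0)\ne0$, and normalize with $c=1/(9\beta_1)\ge\gamma_1$. Put $\theta=9\alpha_1\le1$. Then $\|f(0)\|=1/9$ and $\|D^kf(0)\|/k!\le\theta^{k-1}\le\theta$ for $k\ge2$.

Let $s_k=\|x_{k+1}-x_k\|$ and $t_k=s_0+\dots+s_{k-1}$, and let $\rho_k$ be the distance from $f(x_k)$ to $\operatorname{Im}Df(x_k)$. By Lemmas 6 and 5, the triple $(t_k,\rho_k,s_k)$ satisfies (6) for all $k\ge1$, and $s_k\le\theta s_{k-1}/2$. This is assertion 1.

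The sequence therefore converges to a point $\xi$ with $\|\xi\|\le T=\lim t_k\le C$. Letting $k\to\infty$ in the normal equations
$$Df(x_k)^*\big(f(x_k)+Df(x_k)(x_{k+1}-x_k)\big)=0\tag{7}$$
shows that $\xi\in V_{ls}$. Summing the geometric series gives assertion 2.

We have $\rho_k=\|f(x_k)+Df(x_k)(x_{k+1}-x_k)\|\to\|f(\xi)\|$, so $T+\|f(\xi)\|\le C$. Lemmas 1 and 4 then give $\|f(\xi)\|\,\|D^2f(\xi)\|\le\ell(T)^2/2$. Since $\sigma_r(Df(\xi))\ge\ell(T)$, the Hessian of $\|f\|^2$ at $\xi$ is positive definite on $(\operatorname{Ker}Df(\xi))^\perp$. This is also true in the excluded case $f(x_0)=0$, where the sequence is constant.

By the constant rank theorem, there are coordinates $(p,q)\in\mathbf R^r\times\mathbf R^{n-r}$ centered at $\xi$ in which $f=\varphi(p)$, with $\varphi$ an embedding. The Hessian at a critical point transforms as a quadratic form, so $p=0$ is a nondegenerate minimum of $\|\varphi\|^2$. In particular it is an isolated critical point. Near $\xi$, both $V_{ls}$ and $f^{-1}(f(\xi))$ are thus equal to $\{p=0\}$. □

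**Proof of Theorem 4.** Write $z=x+iy$ and, for $z\neq1$, let
$$f(z)=\Big(p+\tfrac35x-\operatorname{Re}g(z),\ \ q+\tfrac45x,\ \ y-\operatorname{Im}g(z)\Big),\qquad p=0.00585+\tfrac1{56},\quad q=-0.1297 .$$
The derivative $Df(0)$ is an isometric embedding, and $Df(z)$ is injective for $|z|<t_*$. For $k\ge2$ we have $\|D^kf(z)\|/k!=|1-z|^{-k-1}$. Hence $\alpha_1K$ is continuous near $0$, and at $0$ it equals $\sqrt{p^2+q^2}<0.1319$. Also $N_f(0)=(b,0)$ with $b=-\frac35p-\frac45q\in(0,0.09)$.

Choose a small open disc $W$ about $0$ on which $\alpha_1K<0.132$ and $|z|+2\beta(f,z)<0.2$. Suppose that (1) holds for every starting point in $W$. All these orbits then stay in $|z|<0.2$.

At $\xi=(1/8,0)$ we have
$$f(\xi)=0.00165\,(49,-18,0),\qquad\partial_xf(\xi)=\tfrac4{245}(18,49,0),\qquad\partial_yf(\xi)=(0,0,\tfrac{34}{49}).$$
So $\xi\in V_{ls}$. Writing $f=(f_1,f_2,f_3)$, we get
$$DN_f(\xi)=-(Df^*Df)^{-1}\sum_if_i\,D^2f_i=f_1(\xi)\,g''(\tfrac18)\operatorname{diag}\big(\|\partial_xf\|^{-2},-\|\partial_yf\|^{-2}\big).$$
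This matrix is invertible, and its second entry is $-0.08085\cdot1792/289<-1/2$.

By symmetry, $N_f$ commutes with $z\mapsto\bar z$. The orbit of $0$ is therefore real. By (1) it converges to a stationary point in $[0,2b]\subset[0,0.18]$. On this interval
$$\tfrac12\partial_x^2\|f\|^2=\|\partial_xf\|^2-f_1g''\ge0.64-0.132\cdot3.63>0,$$
so the limit is $\xi$.

By the same symmetry, the second coordinate of $N_f(x,y)$ is $y\,m(x,y)$ with $m$ continuous near $\xi$. Choose $\lambda>1/2$ and a disc $D$ about $\xi$ on which $m\le-\lambda$. The bound (1) is uniform on $W$. So we can fix $k$ and shrink $W$ so that every orbit $(z_j)$ starting in $W$ lies in $D$ for $j\ge k$. For these $j$,
$$|z_{j+1}-z_j|\ge|y_{j+1}-y_j|\ge|y_j|\ge\lambda^{j-k}|y_k| .$$
By (1) this forces $y_k=0$. Thus $N_f^k(W)$ lies in the real axis.

On the other hand, $\det DN_f$ is analytic on $|z|<t_*$ and not identically zero. So $N_f$ maps any subset of this disc with nonempty interior to a set with nonempty interior. Hence $N_f^k(W)$ has interior points, a contradiction. □

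We turn to Theorem 5, beginning with the scalar sequence.

**Lemma 7.** *Let $0<\alpha\le a(\kappa)$. The sequence $(t_k)$ of Theorem 5 increases strictly to $\tau$. For two consecutive terms $t$ and $t_+=t+s$,*
$$h_+=e+\kappa\Delta,\qquad g_+\Delta+\mu e+\tfrac18\mu_+^2h_+\le2\alpha\Delta .\tag{8}$$

**Proof.** We have $h''\ge2$ and $h'=-\ell+\kappa\mu'\ge-\ell$. On $[0,\tau)$ we have $h>0$ and $h'<0$. For $u\in[0,\tau)$, Taylor's formula gives
$$0=h(\tau)\ge h(u)-\ell(u)(\tau-u)+(\tau-u)^2 .$$
It follows that $u+h(u)/\ell(u)<\tau$ and $h(u)\le\ell(u)^2/4$. So $(t_k)$ increases and stays below $\tau$. Since $h(t_k)\le t_{k+1}-t_k\to0$, its limit is $\tau$. The identity in (8) follows from $h(t)=\ell s$.

Next, $h_+-t_+h'_+>0$ and $t_+\mu'_+\ge\mu_+$. Therefore
$$\alpha\ge t_+g'_+-g_+=\frac{t_+^2}{(1-t_+)^2}.$$
As $(2-t_+)/(1-t_+)\le1+\sqrt2$, we obtain $g_+\le\alpha$ and $(g_+')^2\le6\alpha$. The first term in (8) is thus at most $\alpha\Delta$.

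For $j\ge2$ we have $jt^{j-1}s\le\frac12(t+s)^j$. Summing over $j$ gives $sg'(t)\le g_+/2$. Hence
$$\mu e\le\frac{g'(t)\,s\delta}{2\ell}\le\tfrac14\alpha\Delta .$$

Finally, $s^2\le e\le h_+\le\ell_+^2/4$, so $e/\Delta\le s\ell\ell_+/2\le\ell_+^2/4$. From $h'_+<0$ we get $\kappa<\ell_+^3/g''_+\le\ell_+^2/2$. Thus $h_+\le\frac34\ell_+^2\Delta$, and
$$\tfrac18\mu_+^2h_+\le\tfrac3{32}(g'_+)^2\Delta\le\tfrac9{16}\alpha\Delta .$$
Since $1+\frac14+\frac9{16}<2$, the lemma follows. □

**Proof of Theorem 5.** If $\alpha=0$ both sequences are constant, so let $\alpha>0$. Normalize with $c=\gamma$. Put $\mathbf E_1=(\operatorname{Ker}A)^\perp$, $u=A^\dagger f$ and $v=\Pi f$, so that $f=Au+v$. Then $\|u(0)\|=\alpha$, $\|v(0)\|=\rho$, $Du(0)=\Pi_{\mathbf E_1}$ and $Dv(0)=0$. Lemma 1 applies to $u$ with $\theta=1$ and to $v$ with $\theta=\nu$.

*The tangent space as a graph.* Let $\|x\|\le t<t_*$. The operator $T=Du(x)|_{\mathbf E_1}$ is invertible on $\mathbf E_1$, with $\|T^{-1}\|\le1/\ell$. So $Du(x)$ has rank $r$. Since $\operatorname{Ker}Df(x)\subset\operatorname{Ker}Du(x)$, (H) shows that these kernels are equal. Hence
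$$Dv(x)=M\,Du(x),\qquad M=Dv(x)|_{\mathbf E_1}T^{-1},\qquad\|M\|\le\nu\mu .$$
Let $x_+$ be a point with $\|x_+-x\|\le s$, where $t+s<t_*$, and mark its data by the index $+$. Then
$$M_+-M=\big((Dv_+-Dv)|_{\mathbf E_1}+M(T-T_+)\big)T_+^{-1},\qquad\|M_+-M\|\le\frac{\nu(1+\mu)\delta}{\ell_+}=\nu\Delta .$$

*The Newton step.* Let $d=Du(x)(N_f(x)-x)$. The step is orthogonal to $\operatorname{Ker}Du(x)$, so its length is at most $\|d\|/\ell$. The vector $d$ minimizes $\|A(u+d)\|^2+\|v+Md\|^2$ over $\mathbf E_1$. With $G=(A^*A|_{\mathbf E_1})^{-1}$, which satisfies $0<G\le I$, this means
$$u+d+GM^*(v+Md)=0.\tag{9}$$

We prove by induction that $\|x_k\|\le t_k$ and $\|d_k\|\le h(t_k)$. For $k=0$ we have $M=0$ and $d_0=-u(0)$, so the claim holds. Assume it for $x=x_k$ and $t=t_k$, and put $x_+=x_{k+1}$ and $s=t_{k+1}-t_k$. Then $\|x_+-x\|\le s$, so $\|x_+\|\le t_+$. By Lemma 1,
$$u_+=u+d+R,\qquad v_+=v+Md+R',\qquad\|R\|\le e,\quad\|R'\|\le\nu e,\quad\|v_+\|\le\rho+\nu g_+ .$$
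Put $S=M_+^*M_+$. Using (9) at $x$ and at $x_+$, we find
$$(I+GS)d_+=-R-G(M_+-M)^*v_+-GM^*R'.\tag{10}$$
We have $\|G-\frac12I\|\le\frac12$ and $\|Sw\|^2\le\|S\|\langle Sw,w\rangle$. So, if $S\neq0$,
$$\langle GSw,w\rangle\ge\frac{\|Sw\|^2}{2\|S\|}-\frac{\|Sw\|\,\|w\|}2\ge-\frac{\|S\|}8\|w\|^2 .$$
Consequently (10), (8) and the definition of $\kappa$ give
$$\Big(1-\frac{\nu^2\mu_+^2}8\Big)\|d_+\|\le e+\nu\rho\Delta+\nu^2(g_+\Delta+\mu e)\le\Big(1-\frac{\nu^2\mu_+^2}8\Big)h_+ .$$
The middle term and $h_+$ are positive, so the common factor is positive. Hence $\|d_+\|\le h_+$, and the induction is complete.

Thus $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$, and the sequence converges to a point $\xi$ with $\|\xi-x_k\|\le\tau-t_k$. By (7), $\xi\in V_{ls}$.

If $\alpha<a(\kappa)$, then $\tau<t_*$ and $h'(\tau)<0$. The derivative at $\tau$ of $t\mapsto t+h(t)/\ell(t)$ is $\kappa\mu'(\tau)/\ell(\tau)\in[0,1)$, which gives the stated rates. □

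**Proof of Theorem 6.** Write $a=a(\bar\kappa)$. For $0\le b\le\bar\alpha$, let $t_k(b)$ be the sequence of Theorem 5 with $(\alpha,\kappa)=(b,\bar\kappa)$, continued as long as it stays below $t_*$. If $b\le a$, it stays in $[0,t_*)$ forever, by Lemma 7 or because $b=0$. If $b>a$, its increments are at least $(b-a)/\ell(t_k(b))\ge b-a$. In particular $t_m(\bar\alpha)\ge t_*$ for some $m$.

Let $b_*$ be the least $b$ for which some $t_j(b)$ with $j\le m$ is at least $t_*$. It exists by continuity, and $b_*>a$. Let $j$ be the first such index for $b_*$. As $b$ increases to $b_*$, $t_j(b)$ tends to $t_*$ from below, and therefore $t_{j+1}(b)\to+\infty$. Fix $b'<b_*$ with $t_{j+1}(b')>1$. For all $b\in[0,b']$, the terms $t_0(b),\dots,t_j(b)$ lie in $[0,t_*)$.

If $\bar\kappa>0$, consider for small $\nu>0$ the map
$$f(x)=\big(b-x+g(x),\ \ \bar\kappa/\nu-2\nu b-\nu g(x)\big),\qquad x\neq1 .$$
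At $0$ it has $\gamma(f,0)=1$, $\alpha=b$ and $\kappa=\bar\kappa$. Its Newton operator is
$$N_f(x)=x+\frac{\ell(x)(b-x+g(x))+g'(x)\big(\bar\kappa-2\nu^2b-\nu^2g(x)\big)}{\ell(x)^2+\nu^2g'(x)^2}.$$
This expression is continuous in $(x,b,\nu)$ for $x<t_*$, including at $\nu=0$, where it reduces to the recursion for $t_k(b)$. By compactness of $[0,b']$, we can fix $\nu>0$ so small that $x_{j+1}$ is a continuous function of $b\in[0,b']$ which exceeds $1$ at $b'$. This function vanishes at $b=0$. So $x_{j+1}=1$ for some $b\in(0,b')$, and $1$ is a pole of $f$.

If $\bar\kappa=0$, take $f(x)=b-x+g(x)$. Then $x_k=t_k(b)$, and the same conclusion follows. □

For the last proof we use the following form of the $\sin\theta$ theorem [13].

**Lemma 8.** *(Wedin) Let $P$ and $P'$ be the orthogonal projections onto the spans of the first $r$ left singular vectors of $B$ and $B'$. If $\sigma_r(B')>\sigma_{r+1}(B)$, then*
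$$\|P'(I-P)\|\le\frac{\|B'-B\|}{\sigma_r(B')-\sigma_{r+1}(B)} .$$

**Proof of Theorem 7.** We may assume $f(x_0)\neq0$. Normalize with $1/\Gamma$ in place of $\|A^\dagger\|$ and with $c=\Gamma/(20\|f(x_0)\|)\ge\hat\gamma$. Then $\Gamma=1$, $\|f(0)\|=1/20$ and $\|D^kf(0)\|/k!\le1$ for $k\ge2$.

On the ball $\|x\|\le1/10$, Lemma 1 gives $\|D^2f(x)\|\le2.744$ and $\|Df(x)-A\|\le19/81$. So, for $x,y$ in this ball,
$$\sigma_r(Df(y))\ge\tfrac{62}{81},\qquad\sigma_r(Df(y))-\sigma_{r+1}(Df(x))\ge\tfrac{43}{81}.$$
In particular $(Df(x)_r)^\dagger$ is well defined and continuous there.

Put $s_k=\|x_{k+1}-x_k\|$, so that $s_0\le1/20$. Suppose $s_j\le2^{-j}s_0$ for $j\le k$. Then $x_0,\dots,x_{k+1}$ lie in the ball. Let $P_j$ be the projection of Lemma 8 for $Df(x_j)$. For $j\le k$,
$$f(x_{j+1})=(I-P_j)f(x_j)+R_j,\qquad\|R_j\|\le1.372\,s_j^2 .$$
Hence $\|f(x_k)\|\le\frac1{20}+1.372\cdot\frac43\cdot\frac1{400}<0.055$. By Lemma 8,
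$$s_{k+1}\le\tfrac{81}{62}\,\|P_{k+1}f(x_{k+1})\|\le\tfrac{81}{62}\Big(0.055\cdot2.744\cdot\tfrac{81}{43}+\tfrac{1.372}{20}\Big)s_k\le\tfrac12s_k .$$
This proves (1) by induction. The sequence converges in the ball, and by continuity its limit satisfies $(Df(\xi)_r)^\dagger f(\xi)=0$. □
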